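\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Optimal control of a dam of any capacity]{Optimal control of a dam
of any capacity under first moment assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dam of capacity $L$ receives compound Poisson input. Costs are charged
while it is empty and while water is released in the emergency mode used
above level $L$. The control is the load $\rho$ of the normal mode, which
acts as a scale factor on the release times. Earlier solutions of this
problem require $L\to\infty$ and a finite third moment. Assuming finite
means only, we prove that the optimal load is unique for every $L$, and
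find the exact cost ratio at which it passes through $1$. The known
asymptotic rule for the sign of $\rho-1$ is valid for all cost ratios other
than the borderline one if and only if a truncated second moment is slowly
varying. If this moment is regularly varying with index $2-\alpha$,
$1\le\alpha\le2$, then the known critical ratio is multiplied in the limit
by $\Gamma(2\alpha-1)/\Gamma(\alpha)^2-1$, and we determine the asymptotics
of the optimal load and cost.
\end{abstract}
\maketitle

\section{\bf Introduction}
We consider the dam model of Abramov \cite{Ab07}, with batch input as in
\cite{Ab19}. The lower level of the dam is $0$, and the upper level is an
integer $L\ge1$. Water arrives at the epochs of a Poisson process of rate
$\lambda$, in independent batches distributed as
$\varsigma\in\{1,2,\ldots\}$, where $m=\E\varsigma<\infty$. It is released
one unit at a time whenever the dam is not empty. Fast release tends to
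empty the dam, slow release tends to flood it, and the problem is to balance
the two kinds of damage.

In queueing language this is an $M^X/GI/1$ system with two modes of service.
A release that starts with at most $L$ units present is called
\emph{normal}. Its duration is distributed as $\rho S/(\lambda m)$, where
$S>0$ has a given distribution with $\E S=1$, and $\rho\in[0,\infty)$ is the
control. (It is denoted by $\rho_1$ in \cite{Ab07}. The value $\rho=0$ means
instantaneous release.) A release that starts with more than $L$ units
present is an \emph{emergency} release. Its duration has a given
distribution with mean $\rho_2/(\lambda m)$, $0<\rho_2<1$. Durations are
drawn independently of each other and of the input. Let $p_1$ and $p_2$ be
the long-run fractions of time during which the dam is empty and an
emergency release is in progress, respectively. Given $j_1,j_2>0$, we
minimize
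\[
J_L(\rho)=L(j_1p_1+j_2p_2).
\]
This $p_2$ is the quantity computed in \cite[(2.9)]{Ab07} and used in
\cite{Ab19}; see also Remark \ref{rem:p2}. Throughout the paper
\[
\kappa=\frac{j_2\rho_2}{1-\rho_2}.
\]

The main theorem of \cite{Ab07}, Theorem 5.1, treats unit batches and
release times with bounded third moments. It asserts that, as $L\to\infty$,
the optimal $\rho-1$ is $O(1/L)$ and has the sign of $j_1-\kappa$.
Level-dependent water costs were added in \cite{AbW}, and compound Poisson
input in \cite{Ab19}, which is the most general solution known to us. These
papers also let $L\to\infty$ and assume a third moment.

Two other lines of work are related to ours. Convexity properties of loss
systems are studied in \cite{Harel} and \cite{KMS}, and heavy-traffic limits
of loss proportions in \cite{Whitt}. The Mittag-Leffler function is known to
govern heavily loaded queues with infinite variance \cite{BC} and ruin
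probabilities for stable motion \cite{Furrer}, so its appearance below is to
be expected.

The paper improves the solution of the control problem as follows.

\smallskip
$\bullet$ The problem is solved for \emph{every} $L$, assuming \emph{finite
means only}. The minimizer over $[0,\infty)$ is unique, and unless it is $0$
it is the only root of an explicit equation. Its position relative to $1$ is
decided by the sign of $j_1-\theta_L\kappa$, with an explicit $\theta_L$
(Theorem \ref{thm:exact}).

\smallskip
$\bullet$ We find the exact range of validity of the rule of \cite{Ab07}.
Define the truncated second moment
\begin{equation}\label{M}
M(x)=\int_0^x\E(S-y)^+\,\dd y+\frac1m\sum_{1\le i\le x}\E(\varsigma-i)^+ .
\end{equation}
The optimal cost is always of order $M(L)$, and $\theta_L\to1$ if and only
if $M$ is slowly varying (Theorem \ref{thm:all}).

\smallskip
$\bullet$ If $M$ is regularly varying with index $2-\alpha$,
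$1\le\alpha\le2$, then $\theta_L\to\Gamma(2\alpha-1)/\Gamma(\alpha)^2-1$,
and we identify all asymptotically optimal controls (Theorem
\ref{thm:rv}). For $\alpha>1$ we also allow water costs with a bounded,
almost everywhere continuous profile (Theorem \ref{thm:water}).

\smallskip
The key step is an identity which represents the derivative in $\rho$ of the
reciprocal mean number of normal releases in a busy period through a
probability. We show that this probability is strictly monotone.

Section 2 expresses the cost through busy period characteristics. Section 3
proves the identity and the monotonicity. Section 4 contains the asymptotic
analysis. The control problem is solved in Section 5, and Section 6 comments
on the scope of the results.

\section{\bf Busy period characteristics of the state-dependent queue}
Put $u(z)=(1-\E z^{\varsigma})/m$. The number $A$ of units arriving during a
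normal release has mean $\rho$ and generating function
\[
r(z)=\sum_{i\ge0}r_iz^i=\E\,\ee^{-\rho Su(z)},\qquad
r_0=\E\,\ee^{-\rho S/m}>0 .
\]
Introduce the power series
\begin{equation}\label{series}
\begin{aligned}
h(z)&=\frac{1-r(z)}{1-z}=\sum_{i\ge0}\PP\{A>i\}z^i, &
w(z)&=\frac1{1-h(z)},\\
a(z)&=\frac{u(z)}{1-z}=\sum_{i\ge0}\frac{\PP\{\varsigma>i\}}{m}z^i, &
f(z)&=a(z)w(z)=\frac{u(z)}{r(z)-z}.
\end{aligned}
\end{equation}
Their coefficients $h_i,w_i,a_i,f_i$ are nonnegative, $a$ is a probability
generating function, and $f_0=1/(mr_0)$. Let $G(n)$, $W(n)$ and $F(n)$ be the
sums over $0\le i\le n$ of $a_i$, $w_i$ and $f_i$, respectively. These sums
are zero for $n<0$. A subscript $\rho$ is added when the load has to be
shown. Define
\[
g=g_L(\rho)=\frac1{F(L-1)},\qquad \ell=\ell_L(\rho)=g+\rho-1 .
\]
The first lemma follows the regenerative approach of \cite{Ab07} and
\cite{Ab19}.

\begin{lem}\label{lem:cost}
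For $1\le j\le L$, the mean number of releases in a busy period that start
at a level not exceeding $j$ is $mF(j-1)$. Moreover, $\ell\ge0$ and
\begin{equation}\label{J}
p_1=\frac{(1-\rho_2)g}{1-\rho_2+\ell},\qquad
p_2=\frac{\rho_2\ell}{1-\rho_2+\ell},\qquad
J_L(\rho)=L\,\frac{j_1g+\kappa\ell}{1+\ell/(1-\rho_2)} .
\end{equation}
\end{lem}

\begin{proof}
The level goes down by unit steps. From above $L$ it returns to $L$, since
$\rho_2<1$. From the start of a normal release, the dam empties within $L$
releases with probability at least $r_0^L$. Hence a busy period ends almost
surely, and its number of normal releases has a finite mean $\nu_1$.

The successive starting levels not exceeding $j$ form the Markov chain
$x\mapsto\min(x-1+A,j)$, started at $\min(\varsigma,j)$ and stopped at $0$.
For any $j\ge1$, let $\tau_j$ be the mean absorption time of this chain from
state $1$. The passage from $i$ to $i-1$ takes $\tau_{j-i+1}$ steps on
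average. Conditioning on the first step gives
\[
\tau_{n+1}=1+\sum_{i=0}^nh_i\tau_{n+1-i},\qquad n\ge0,
\]
so $\tau_{n+1}=W(n)$. The mean absorption time from $\min(\varsigma,j)$ is
therefore $\sum_{i=1}^j\PP\{\varsigma\ge i\}W(j-i)=mF(j-1)$. In particular
$\nu_1=m/g$.

Each unit of overshoot above $L$ causes $1/(1-\rho_2)$ emergency releases on
average, so their mean number $\nu_2$ in a busy period is finite. Counting
arrivals by Wald's identity, we get
$\nu_1+\nu_2=m+\rho\nu_1+\rho_2\nu_2$. Thus
$\ell=(1-\rho_2)\nu_2/\nu_1\ge0$. The mean empty, normal and emergency times
in a cycle are proportional to $m$, $\rho\nu_1$ and $\rho_2\nu_2$. Hence
$p_1=m/(\nu_1+\nu_2)$ and $p_2=\rho_2\nu_2/(\nu_1+\nu_2)$, which is
\eqref{J}.
\end{proof}

\begin{rem}\label{rem:p2}
For unit batches, the time-stationary level has the same law as the level
left by a departure. The fraction of time with level above $L$ is then
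$\nu_2/(\nu_1+\nu_2)=p_2/\rho_2$. To charge this fraction instead of $p_2$,
replace $j_2$ by $j_2/\rho_2$ everywhere.
\end{rem}

The next lemma combines the classical interpretation of $W$ through ruin
probabilities (see \cite{Takacs}) with a discrete analogue of the
convolution theorem for monotone hazard rates of Barlow, Marshall and
Proschan \cite{BMP}. We give a full proof.

\begin{lem}\label{lem:lc}
The ratio $F(n-1)/F(n)$ is nondecreasing in $n\ge0$.
\end{lem}

\begin{proof}
The ratio $G(n-1)/G(n)=1-a_n/G(n)$ is nondecreasing because $a_n$ is
nonincreasing. Next, $\sum_nW(n)z^n=1/(r(z)-z)$, whence
$W(n)=\sum_ir_iW(n+1-i)$ for $n\ge0$. Consider a random walk with steps
distributed as $1-A$, started at $n-1\ge0$. It leaves $\{0,\ldots,n-1\}$
almost surely, either at $n$ or at a negative point. By optional stopping,
$W(n-1)/W(n)$ is the probability that the walk gains $1$ before it loses $n$
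or more. This too is nondecreasing in $n$.

Now define random pairs $(I_n,K_n)$ by
\[
\PP\{I_n=i,\ K_n=k\}=\frac{w_ia_{n-k}}{F(n)},\qquad 0\le i\le k\le n .
\]
Then $\PP\{K_n=k\}=a_{n-k}W(k)/F(n)$, and so
\[
\frac{F(n-1)}{F(n)}=\E\,\frac{W(K_n-1)}{W(K_n)} .
\]
It remains to show that $K_n$ is stochastically nondecreasing in $n$. We
have $\PP\{I_n=i\}=w_iG(n-i)/F(n)$, and $G(n-i)/G(n+1-i)$ is nonincreasing in
$i\in\{0,\ldots,n+1\}$. Thus $I_{n+1}$ dominates $I_n$ in likelihood ratio,
and hence stochastically. Fix $0\le k\le n$. The conditional probability of
$\{K_n\ge k\}$ given $I_n=i$ is
\[
\phi_n(i)=\begin{cases}G(n-k)/G(n-i),& i\le k,\\ 1,& i>k.\end{cases}
\]
This is nondecreasing in $i$, and $\phi_n\le\phi_{n+1}$ by the ratio
property of $G$. Consequently
\[
\PP\{K_n\ge k\}=\E\phi_n(I_n)\le\E\phi_{n+1}(I_{n+1})=\PP\{K_{n+1}\ge k\}.
\qedhere
\]
\end{proof}

\section{\bf Dependence on the load for fixed $L$}
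Let $X$, $X'$ and $\widetilde A$ be independent random variables such that
\[
\PP\{X=i\}=\PP\{X'=i\}=\frac{f_i}{F(L-1)},\qquad 0\le i\le L-1,
\]
and $\widetilde A$ has the generating function
$\widetilde r(z)=\E[S\ee^{-\rho Su(z)}]$. By Lemma \ref{lem:cost}, $X+1$ is
the starting level of a typical normal release. The variable $\widetilde A$
is the input during a length-biased normal release. Put
\begin{equation}\label{sigma}
\sigma=\sigma_L(\rho)=\PP\{X+X'+\widetilde A\le L-1\}.
\end{equation}
Both $g$ and $\sigma$ are obtained from the first $L$ coefficients of $u$,
$r$ and $\widetilde r$ by $O(L^2)$ arithmetic operations.

\begin{thm}\label{thm:convex}
For every $L\ge1$ we have $g_L'(\rho)=-\sigma_L(\rho)$ on $[0,\infty)$, and
$\sigma_L$ is positive, continuous and strictly decreasing. Thus $g_L$ is
decreasing and strictly convex, and $\ell_L$ is increasing. As
$\rho\to\infty$, both $g_L(\rho)$ and $\rho\sigma_L(\rho)$ tend to $0$.
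\end{thm}

\begin{proof}
Since $\E S<\infty$, the coefficients of $r$ are continuously differentiable
in $\rho\ge0$, and $\partial_\rho r=-u\widetilde r$. Each $f_n$ is a
polynomial in $1/r_0,r_1,\ldots,r_n$. We may therefore differentiate
$f=u/(r-z)$ coefficientwise, which gives
\begin{equation}\label{riccati}
\partial_\rho f(z)=f(z)^2\,\widetilde r(z).
\end{equation}
Adding the coefficients of $z^0,\ldots,z^{L-1}$, we obtain
$\partial_\rho F(L-1)=F(L-1)^2\sigma$. So $g'=-\sigma$, and $\sigma$ is
continuous. It is positive because $f_0>0$ and $\widetilde r(0)>0$.

Let $\rho<\rho'$. Then $f_{\rho'}(z)=f_\rho(z)d(z)$, where
\[
d(z)=\frac{1-h_\rho(z)}{1-h_{\rho'}(z)}
=1+\bigl(h_{\rho'}(z)-h_\rho(z)\bigr)w_{\rho'}(z).
\]
The coefficients $d_i$ are nonnegative, since $A$ is stochastically
increasing in the load. By Lemma \ref{lem:lc},
\[
\frac{F_{\rho'}(n)}{F_\rho(n)}=\sum_{i\ge0}d_i\frac{F_\rho(n-i)}{F_\rho(n)}
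\]
is nondecreasing in $n$. Hence
$F_{\rho'}(n)/F_{\rho'}(L-1)\le F_\rho(n)/F_\rho(L-1)$ for $n\le L-1$. In
other words, $X$ and $X'$ are stochastically nondecreasing in the load.

The variable $\widetilde A$ is the value of a compound Poisson process at an
independent time $\rho\widetilde S$, where $\widetilde S>0$ is the
length-biased version of $S$. So $\PP\{\widetilde A\le n\}$ is strictly
decreasing in $\rho$ for each $n\ge0$. Since $\PP\{X=X'=0\}>0$, it follows
that $\sigma(\rho')<\sigma(\rho)$.

Finally, $g\le mr_0\to0$ as $\rho\to\infty$, and
$\rho\sigma(\rho)/2\le\int_{\rho/2}^\rho\sigma(t)\,\dd t\le g(\rho/2)$.
\end{proof}

\section{\bf Asymptotic analysis for large $L$}
The function $M$ of \eqref{M} is positive on $(0,\infty)$, and $M(x)=o(x)$.
Its limit
\[
M(\infty)=\frac{\E S^2}{2}+\frac{\E\varsigma(\varsigma-1)}{2m}
\]
may be infinite. For the distribution function $V$ of a measure on
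$[0,\infty)$, write $\widehat V(s)=\int_{[0,\infty)}\ee^{-sx}\dd V(x)$. The
notation $x_L\asymp y_L$ means that $x_L/y_L$ stays between two positive
constants for large $L$. We use two classical theorems
\cite[Sections XIII.1 and XIII.5]{Feller}.

\smallskip
\emph{Continuity theorem.} If $\widehat V_n(s)$ has a finite limit for all
$s>s_0$, then the limit is the transform of some $V$, and $V_n\to V$ at the
continuity points of $V$.

\smallskip
\emph{Karamata's theorem.} The function $V$ is regularly varying at infinity
with index $\gamma\ge0$ if and only if $\widehat V$ is regularly varying at
$0$ with index $-\gamma$. In this case
$\widehat V(s)\sim\Gamma(1+\gamma)V(1/s)$ as $s\downarrow0$.

\begin{lem}\label{lem:transform}
Let $z=\ee^{-s}$. As $s\downarrow0$ and $\rho\to1$ in any manner,
\begin{equation}\label{transform}
\frac{r(z)-z}{u(z)}+\rho-1\sim s\widehat M(s).
\end{equation}
\end{lem}

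\begin{proof}
Let $M_1$ and $M_2$ be the two terms in \eqref{M}, and write $u=u(z)$.
Direct integration and summation give
\[
\widehat M_1(s)=\frac{\E\,\ee^{-sS}-1+s}{s^2},\qquad
\widehat M_2(s)=\frac{z(1-z-u)}{(1-z)^2}.
\]
Hence the left-hand side of \eqref{transform} equals
\begin{equation}\label{split}
\rho^2u\,\widehat M_1(\rho u)+\frac{(1-z)^2}{zu}\,\widehat M_2(s).
\end{equation}
Here $u\sim1-z\sim s$. The function $\widehat M_1(s)$ is nonincreasing,
while $s\widehat M_1(s)=1-\int_0^\infty\ee^{-sx}\PP\{S>x\}\dd x$ is
nondecreasing. So $\widehat M_1(\rho u)/\widehat M_1(s)$ lies between $1$
and $s/(\rho u)$, and tends to $1$.
\end{proof}

If $0<z<1$ and $r(z)>z$, then $h(z)<1$, so the series $w(z)$ and $f(z)$
converge to the expressions in \eqref{series}. We first take $\rho=1$ and
make no assumption on the tails.

\begin{thm}\label{thm:crit}
We have $g_L(1)\asymp M(L)/L$ and $\liminf_{L\to\infty}\sigma_L(1)\ge1/2$.
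If $\sigma_L(1)\to1/2$, then $M$ is slowly varying.
\end{thm}

\begin{proof}
We reduce the assertions to standard arguments of renewal theory; compare
\cite{Erickson} for the first one and the theory of relative stability
\cite[Section 8.8]{BGT} for the last.

For $\rho=1$, $h$ is the generating function of a random variable $Y$ with
$\PP\{Y>0\}>0$. Let $Y_1,Y_2,\ldots$ be independent copies of $Y$, and let
$N_n=\min\{k:Y_1+\cdots+Y_k>n\}$. Then $W(n)=\E N_n$ is a renewal function.
Hence $W(n)\to\infty$ and
\begin{equation}\label{subadd}
0\le W(n)-W(n-i)\le W(i),\qquad i\ge0 .
\end{equation}
Since $F(n)=\sum_ia_iW(n-i)$, dominated convergence gives
$F(n)\sim W(n)\sim W(n+1)$.

Both $V=W$ and $V=M$ satisfy $V((i+1)L)-V(iL)\le V(L)$. Therefore
\[
\ee^{-1}V(L)\le\widehat V(1/L)\le V(L)/(1-\ee^{-1}).
\]
By Lemma \ref{lem:transform},
\begin{equation}\label{What}
1/\widehat W(s)=1-h(\ee^{-s})\sim s\widehat M(s),\qquad s\downarrow0 .
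\end{equation}
Thus $W(L)\asymp L/M(L)$, which proves the first assertion.

The partial sums of the coefficients of $w^2=\sum_k(k+1)h^k$ are
\[
W_2(n)=\sum_{i\le n}w_iW(n-i)=\sum_{k\ge0}(k+1)\PP\{N_n>k\}
=\tfrac12\E N_n(N_n+1).
\]
We have $W_2(n)\le W(n)^2$, and \eqref{subadd} gives
$0\le W_2(n)-W_2(n-i)\le W(i)W(n)$. Also
$\sigma_{n+1}(1)F(n)^2=\sum_ib_iW_2(n-i)$, where the $b_i$ are the
coefficients of the probability generating function $a^2\widetilde r$. By
dominated convergence,
\[
\sigma_{n+1}(1)=\frac{W_2(n)}{W(n)^2}+o(1)
=\frac12+\frac{\mathbf{Var}\,N_n}{2W(n)^2}+o(1).
\]
This proves the second assertion.

If $\sigma_L(1)\to1/2$, then $N_n/W(n)\to1$ in probability. Since
\[
\PP\{N_n\le W(n)/2\}\ge1-\PP\{Y\le n\}^{\lfloor W(n)/2\rfloor},
\]
we get $W(n)\PP\{Y>n\}\to0$. Put
$V(x)=\E\min(Y,x)=\int_0^x\PP\{Y>y\}\dd y$. Wald's identity, applied to
$\sum_{i\le N_n}\min(Y_i,n)\ge n$, gives $W(n)V(n)\ge n$. Hence
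$x\PP\{Y>x\}/V(x)\to0$, and integrating the derivative of $\log V$ shows that
$V$ is slowly varying. By \eqref{What},
$\widehat V(s)=(1-h(\ee^{-s}))/s\sim\widehat M(s)$. Karamata's theorem now
shows that $M$ is slowly varying.
\end{proof}

For exact asymptotics we use the condition
\begin{equation}\label{RV}
M\text{ is regularly varying with index }2-\alpha,\qquad 1\le\alpha\le2 .
\end{equation}
It holds with $\alpha=2$ if $S$ and $\varsigma$ have finite variances. It
holds with $1<\alpha<2$ if $\PP\{S>x\}+\PP\{\varsigma>x\}/m$ is regularly
varying with index $-\alpha$. An example with $\alpha=1$ is given by unit
batches and $\PP\{S>x\}\sim 1/(x\log^2x)$. Put
\[
\varepsilon_L=\Gamma(3-\alpha)\frac{M(L)}{L},\qquad
\mathcal{E}_\alpha(C)=\sum_{i\ge0}\frac{C^i}{\Gamma(\alpha+i(\alpha-1))}
\quad(\alpha>1).
\]
Thus $\varepsilon_L\to0$, and $\mathcal E_\alpha$ is the entire
Mittag-Leffler function $E_{\alpha-1,\alpha}$. Define
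\[
\Phi_\alpha(C)=1/\mathcal E_\alpha(C)\quad(1<\alpha\le2),\qquad
\Phi_1(C)=(1-C)^+ .
\]
In particular $\Phi_2(C)=C/(\ee^C-1)$. The next proof shows that
$\mathcal E_\alpha$ is positive on $\mathbb R$.

\begin{thm}\label{thm:limit}
Assume \eqref{RV}, and let $(\rho_L-1)/\varepsilon_L\to C\in\mathbb R$. Then
\begin{equation}\label{glimit}
g_L(\rho_L)/\varepsilon_L\to\Phi_\alpha(C).
\end{equation}
If $\alpha>1$, then under the loads $\rho_L$ the law of $X/L$ converges
weakly to the absolutely continuous law on $[0,1]$ with distribution
function
\[
H_C(y)=y^{\alpha-1}\mathcal E_\alpha(Cy^{\alpha-1})/\mathcal E_\alpha(C).
\]
The function $\Phi_\alpha$ is convex, strictly so for $\alpha>1$, and
$\sigma_L(1)\to\Gamma(\alpha)^2/\Gamma(2\alpha-1)$.
\end{thm}

\begin{proof}
Put $\beta=\alpha-1$. Karamata's theorem gives
$(s/L)\widehat M(s/L)\sim\varepsilon_Ls^\beta$ for fixed $s>0$. By Lemma
\ref{lem:transform} and the observation following it,
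\begin{equation}\label{flimit}
\varepsilon_Lf_{\rho_L}(\ee^{-s/L})\to\frac1{s^\beta-C}
\qquad\text{whenever }s^\beta>C .
\end{equation}
The left-hand side is the transform of
$y\mapsto\varepsilon_LF_{\rho_L}(\lfloor Ly\rfloor)$.

Let $\beta>0$. For $s^\beta>|C|$ the right-hand side of \eqref{flimit} equals
$\sum_iC^is^{-(i+1)\beta}$. By termwise integration, this is the transform
of the continuous function $U_C(y)=y^\beta\mathcal E_\alpha(Cy^\beta)$. The
continuity theorem and uniqueness of Laplace transforms give
$\varepsilon_LF_{\rho_L}(\lfloor Ly\rfloor)\to U_C(y)$ for all $y>0$. In
particular $U_C$ is nondecreasing. It is positive for small $y>0$, so
$\mathcal E_\alpha(C)=U_C(1)>0$. Monotonicity of $F$ and continuity of $U_C$
give $\varepsilon_LF_{\rho_L}(L-1)\to U_C(1)$. This proves \eqref{glimit} and
the assertion on $X/L$.

Let $\beta=0$. For $C<1$ the limit in \eqref{flimit} is the transform of an
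atom of mass $1/(1-C)$ at $0$, and \eqref{glimit} follows in the same way.
For $C\ge1$, monotonicity of $g_L$ gives
$\limsup g_L(\rho_L)/\varepsilon_L\le1-C'$ for every $C'<1$, so the limit is
$0$.

By Theorem \ref{thm:convex}, the functions
$C\mapsto g_L(1+C\varepsilon_L)/\varepsilon_L$ are convex, and hence so is
their limit $\Phi_\alpha$. For $\alpha>1$ this limit is real analytic,
positive and nonconstant on $\mathbb R$. It is therefore affine on no
interval, and so strictly convex. Finally, the derivatives of convex
functions converge at every point where their limit is differentiable. At
$C=0$ this gives
$\sigma_L(1)\to-\Phi_\alpha'(0)=\Gamma(\alpha)^2/\Gamma(2\alpha-1)$, also for
$\alpha=1$.
\end{proof}

\section{\bf Solution of the control problem}
Define
\begin{align}
D_L(\rho)&=j_2\rho_2\bigl[1-\sigma_L(\rho)\bigr]
-j_1\bigl[g_L(\rho)+(\rho-\rho_2)\sigma_L(\rho)\bigr],\label{D}\\
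\theta_L&=\frac{1-\sigma_L(1)}{\sigma_L(1)+g_L(1)/(1-\rho_2)}.\label{theta}
\end{align}
The number $\theta_L$ does not depend on $j_1$ or $j_2$. Our main result
needs no assumptions beyond those of Section 1.

\begin{thm}\label{thm:exact}
For every $L\ge1$, the cost $J_L$ has a unique minimizer $\rho_L^*$ on
$[0,\infty)$. It is strictly decreasing on $[0,\rho_L^*]$ and strictly
increasing on $[\rho_L^*,\infty)$. If $D_L(0)<0$, which is always the case
for unit batches, then $\rho_L^*$ is the only root of $D_L$. Otherwise
$\rho_L^*=0$. Furthermore:

$\bullet$ if $j_1=\theta_L\kappa$, then $\rho_L^*=1$;

$\bullet$ if $j_1>\theta_L\kappa$, then $\rho_L^*>1$;

$\bullet$ if $j_1<\theta_L\kappa$, then $\rho_L^*<1$.
\end{thm}

\begin{proof}
Differentiate \eqref{J}, using $g'=-\sigma$ and $\ell'=1-\sigma$. The result
is
\[
J_L'(\rho)=\frac{L(1-\rho_2)}{(1-\rho_2+\ell)^2}\,D_L(\rho).
\]
In the Stieltjes differential of \eqref{D}, the terms $\dd g$ and
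$\sigma\,\dd\rho$ cancel. What remains is
\[
\dd D_L=j_1(\rho-\rho_0)\,\dd(-\sigma),\qquad \rho_0=\rho_2(1-j_2/j_1).
\]
By Theorem \ref{thm:convex}, $-\sigma$ is continuous and strictly
increasing, and $D_L(\rho)\to j_2\rho_2>0$ as $\rho\to\infty$.

If $\rho_0\le0$, then $D_L$ is strictly increasing on $[0,\infty)$. If
$\rho_0>0$, then $j_2<j_1$. Since $g(0)=1+\ell(0)\ge1$, in this case
\[
D_L(0)=\rho_2\bigl[j_2(1-\sigma(0))+j_1\sigma(0)\bigr]-j_1g(0)
\le j_1(\rho_2-1)<0,
\]
and $D_L$ decreases on $[0,\rho_0]$ and strictly increases afterwards.
Consequently, either $D_L(0)\ge0$ and $D_L>0$ on $(0,\infty)$, or $D_L(0)<0$
and $D_L$ has exactly one root, where its sign changes from minus to plus.

For unit batches and $\rho=0$ we have $f=\widetilde r=1$. So $g=\sigma=1$
and $D_L(0)=-j_1(1-\rho_2)<0$. The three alternatives follow from
\[
D_L(1)=\bigl[g_L(1)+(1-\rho_2)\sigma_L(1)\bigr](\theta_L\kappa-j_1).\qedhere
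\]
\end{proof}

For example, take unit batches and exponential $S$. Then
\begin{equation}\label{MM1}
F(L-1)=1+\rho+\cdots+\rho^L,\qquad \theta_L=\frac{L+2}{L+2/(1-\rho_2)}<1 .
\end{equation}
In the case $j_1=\kappa$, where \cite{Ab07} prescribes $\rho=1$ in the limit,
the exact optimum thus exceeds $1$ for every $L$.

We now let $L\to\infty$, keeping the other data fixed. The following
observation confines all good controls to a small neighbourhood of $1$:
\begin{equation}\label{local}
\text{if }\eta_L\to0\text{ and }J_L(\rho_L)=O(L\eta_L),\text{ then }
\rho_L-1=O(\eta_L).
\end{equation}
Indeed, \eqref{J} first gives $\ell=O(\eta_L)$ and then $g=O(\eta_L)$, and
$\rho_L-1=\ell-g$.

\begin{thm}\label{thm:all}
For all distributions of $S$ and $\varsigma$ with finite means,
\[
J_L(\rho_L^*)\asymp M(L),\qquad \rho_L^*-1=O\bigl(M(L)/L\bigr),\qquad
\limsup_{L\to\infty}\theta_L\le1 .
\]
In particular, the optimal cost is bounded if and only if both variances are
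finite, and $j_1>\kappa$ always implies $\rho_L^*>1$ for large $L$. The
following are equivalent:

{\rm(a)} for all $j_1,j_2>0$ with $j_1\ne\kappa$, the number $\rho_L^*-1$
has the sign of $j_1-\kappa$ for all sufficiently large $L$;

{\rm(b)} $\theta_L\to1$;

{\rm(c)} $M$ is slowly varying.
\end{thm}

\begin{proof}
Recall that $g$ decreases, $\ell$ increases and $g(1)=\ell(1)$. In the
numerator of $J_L$ in \eqref{J}, keep only $\kappa\ell$ if $\rho\ge1$, and
only $j_1g$ if $\rho\le1$. This gives
\[
\frac{\min(j_1,\kappa)}{j_1+\kappa}\,J_L(1)\le J_L(\rho_L^*)\le J_L(1).
\]
By Theorem \ref{thm:crit}, $J_L(1)\asymp M(L)$. Together with \eqref{local},
this proves the first two relations. The same theorem gives
$\theta_L=1/\sigma_L(1)-1+o(1)$, and hence $\limsup\theta_L\le1$ and the
implication from (b) to (c). Theorem \ref{thm:limit} with $\alpha=2$ gives
the converse implication. Statements (a) and (b) are equivalent by Theorem
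\ref{thm:exact}.
\end{proof}

Under \eqref{RV} the limiting cost is
\[
\Psi_\alpha(C)=(j_1+\kappa)\Phi_\alpha(C)+\kappa C,\qquad C\in\mathbb R .
\]

\begin{thm}\label{thm:rv}
Assume \eqref{RV}. Then $\Psi_\alpha$ has a unique minimizer $C_\alpha$, and
\begin{equation}\label{main}
\begin{gathered}
\rho_L^*=1+(C_\alpha+o(1))\varepsilon_L,\qquad
J_L(\rho_L^*)\sim L\varepsilon_L\Psi_\alpha(C_\alpha),\\
\theta_L\to\theta(\alpha)=\frac{\Gamma(2\alpha-1)}{\Gamma(\alpha)^2}-1 .
\end{gathered}
\end{equation}
A sequence of loads satisfies $J_L(\rho_L)\sim J_L(\rho_L^*)$ if and only if
$(\rho_L-1)/\varepsilon_L\to C_\alpha$. The constant $C_\alpha$ has the sign
of $j_1-\theta(\alpha)\kappa$. At the endpoints, $C_1=1$, and $C_2$ is the
only solution of
\[
\frac{\ee^C-1-C}{\ee^{-C}-1+C}=\frac{j_1}{\kappa},
\]
where the left-hand side is taken to be $1$ at $C=0$.
\end{thm}

\begin{proof}
By \eqref{J} and \eqref{glimit},
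\begin{equation}\label{Jlimit}
\frac{\rho_L-1}{\varepsilon_L}\to C\quad\text{implies}\quad
\frac{J_L(\rho_L)}{L\varepsilon_L}\to\Psi_\alpha(C),
\end{equation}
and the same holds along subsequences. Both $\Phi_\alpha(C)$ and
$\Phi_\alpha(C)+C$ are nonnegative, being limits of $g/\varepsilon_L$ and
$\ell/\varepsilon_L$. Hence $\Psi_\alpha(C)\ge\min(j_1,\kappa)|C|$. Also
$\Psi_\alpha(0)>0$, so $\Psi_\alpha$ attains a positive minimum. For
$\alpha>1$ the minimizer is unique by strict convexity. For $\alpha=1$ it
equals $1$, because $\Psi_1$ has slope $-j_1$ to the left of $1$ and slope
$\kappa$ to the right.

By \eqref{Jlimit},
$\inf J_L\le L\varepsilon_L(\Psi_\alpha(C_\alpha)+o(1))$. Suppose that
$J_L(\rho_L)\sim\inf J_L$. By \eqref{local}, the sequence
$(\rho_L-1)/\varepsilon_L$ is bounded. By \eqref{Jlimit}, each of its limit
points $C$ satisfies $\Psi_\alpha(C)\le\Psi_\alpha(C_\alpha)$, so the
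sequence converges to $C_\alpha$. This gives the first line of \eqref{main}
and the necessity in the description of asymptotically optimal loads.
Sufficiency follows from \eqref{Jlimit}.

The limit of $\theta_L$ follows from \eqref{theta} and Theorem
\ref{thm:limit}. The sign of $C_\alpha$ is read off from
$\Psi_\alpha'(0)=(\theta(\alpha)\kappa-j_1)/(1+\theta(\alpha))$. The equation
for $C_2$ is $\Psi_2'(C)=0$.
\end{proof}

\begin{rem}\label{rem:family}
In \cite{Ab07} the shape of the release time distribution may vary with the
load. The finite variance asymptotics extend to that setting. Let $S=S_\rho$
be positive with mean $1$, let $S_\rho^2$ be uniformly integrable for $\rho$
near $1$, and let $\E S_\rho^2\to\widetilde\rho_{1,2}$ as $\rho\to1$. Assume
$\E\varsigma^2<\infty$, and put
$v=\widetilde\rho_{1,2}/2+\E\varsigma(\varsigma-1)/(2m)$.

The function $(\ee^{-y}-1+y)/y^2$ is bounded on $(0,\infty)$ and tends to
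$1/2$ at $0$. So \eqref{split} is asymptotic to $sv$, and the proof of
\eqref{glimit} applies with $\alpha=2$ and $\varepsilon_L=v/L$. Lemma
\ref{lem:cost} concerns one load at a time, so \eqref{local} and
\eqref{Jlimit} remain valid. As above, $\inf J_L\to v\Psi_2(C_2)$, and
$\rho_L$ is asymptotically optimal if and only if $L(\rho_L-1)\to vC_2$.

For unit batches and $C>0$, $v\Psi_2(C/v)$ is the functional $J^{upper}$ of
\cite{Ab07}. The functional $J^{lower}$ in formula (5.3) of the arXiv version
of that paper has to be replaced by $v\Psi_2(-C/v)$. Indeed, in example
\eqref{MM1} with $\rho=1-C/L$ we have $Lp_1\to C/(1-\ee^{-C})$, whereas
formula (4.9) there gives $C\ee^{1/C}$.
\end{rem}

We return to a fixed $S$ and add water costs of the kind introduced in
\cite{AbW} and \cite{Ab19}. Let $q_i$ be the long-run fraction of time at
level $i$. Let $c$ be a bounded Borel function on $[0,1]$ which is continuous
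almost everywhere, and put
\begin{align*}
J_L^c(\rho)&=J_L(\rho)+L\varepsilon_L\sum_{i=1}^Lc(i/L)q_i,\\
\Psi_\alpha^c(C)&=\Psi_\alpha(C)+\int_0^1c(y)\,\dd H_C(y).
\end{align*}
The factor $L\varepsilon_L$ makes the two kinds of cost comparable. For
finite variances it tends to the constant $M(\infty)$, so the water costs
are bounded, as in those papers.

\begin{thm}\label{thm:water}
Assume \eqref{RV} with $1<\alpha\le2$. Then
$\inf J_L^c/(L\varepsilon_L)\to\min\Psi_\alpha^c$. If
$J_L^c(\rho_L)=\inf J_L^c+o(L\varepsilon_L)$, then
$(\rho_L-1)/\varepsilon_L$ is bounded and all its limit points minimize
$\Psi_\alpha^c$. If $\alpha=2$ and $c$ is nonincreasing, then the minimizer
of $\Psi_\alpha^c$ is unique.
\end{thm}

\begin{proof}
First let $(\rho_L-1)/\varepsilon_L\to C$. Then $p_1+p_2\to0$. Given that a
normal release is in progress at a stationary instant, its starting level is
distributed as $X+1$. Its duration is length-biased, so the input since its
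start is stochastically at most $\widetilde A$. The laws of $\widetilde A$
are tight, as $\rho_L\to1$. By Theorem \ref{thm:limit}, the stationary level
divided by $L$ converges in law to $H_C$. Since $H_C$ is absolutely
continuous, \eqref{Jlimit} holds with $J_L^c$ and $\Psi_\alpha^c$ in place of
$J_L$ and $\Psi_\alpha$.

Now let $\rho_L$ be as in the statement. Comparison with $\rho=1$ and the
boundedness of $c$ give $J_L(\rho_L)=O(L\varepsilon_L)$. By \eqref{local},
$(\rho_L-1)/\varepsilon_L$ is bounded. If $\bar C$ is a limit point, then
comparison with the loads $1+C\varepsilon_L$ gives
$\Psi_\alpha^c(\bar C)\le\Psi_\alpha^c(C)$ for every $C$. This proves the
first two assertions.

For uniqueness we use Laguerre's method of counting sign changes. Let
$\alpha=2$ and $t=\min\Psi_2^c$. The density of $H_C$ is
$\Phi_2(C)\ee^{Cy}$, and $\Phi_2(C)+C=\ee^C\Phi_2(C)$. Hence
\[
T(C):=\frac{\Psi_2^c(C)-t}{\Phi_2(C)}
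=j_1+\kappa\ee^C+\int_0^1(c(y)-t)\ee^{Cy}\dd y\ge0 .
\]
Since $T$ has a zero, $c<t$ on a set of positive measure. Choose
$y_0\in[0,1]$ with $c\ge t$ on $[0,y_0)$ and $c\le t$ on $(y_0,1]$. Then, for
all $C$,
\[
\Bigl(\frac{\dd}{\dd C}-y_0\Bigr)\Bigl(\frac{\dd}{\dd C}-1\Bigr)T
=j_1y_0+\int_0^1(y-y_0)(y-1)(c(y)-t)\ee^{Cy}\dd y>0 .
\]
So $\ee^{-y_0C}(T'(C)-T(C))$ is strictly increasing. It vanishes at every
minimizer, because there $T=T'=0$. Thus there is only one minimizer.
\end{proof}

\section{\bf Concluding remarks}
The three alternatives found in \cite{Ab07} persist for every capacity and
all distributions with finite means, once the critical value $\kappa$ of
$j_1$ is replaced by $\theta_L\kappa$. Under \eqref{RV} with $\alpha<2$ this
correction does not disappear in the limit. The function $\theta(\alpha)$
increases from $\theta(1)=0$ to $\theta(2)=1$, since the digamma function is
increasing, and $\theta(3/2)=4/\pi-1\approx0.27$. For
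$\theta(\alpha)\kappa<j_1<\kappa$ a large dam should be run with $\rho>1$,
although the finite variance rule suggests $\rho<1$.

The exact Theorem \ref{thm:exact} assumes that the control rescales a fixed
distribution and that there are no water costs. For other families (Remark
\ref{rem:family}) and for water costs (Theorem \ref{thm:water}) our results
are asymptotic. Uniqueness of the limiting minimizer with water costs is
proved only for $\alpha=2$ and nonincreasing costs.

\begin{thebibliography}{99}

\bibitem{Ab07} \textsc{Abramov, V.M.} (2007). Optimal control of a large dam.
\emph{Journal of Applied Probability}, 44, 249--258. arXiv:math/0512118.

\bibitem{AbW} \textsc{Abramov, V.M.} (2007). Optimal control of a large dam,
taking into account the water costs. arXiv:math/0701458. New edition:
arXiv:0911.4228.

\bibitem{Ab19} \textsc{Abramov, V.M.} (2019). Optimal control of a large dam
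with compound Poisson input and costs depending on water levels.
\emph{Stochastics}, 91, 433--483. arXiv:1811.03445.

\bibitem{BMP} \textsc{Barlow, R.E., Marshall, A.W. and Proschan, F.} (1963).
Properties of probability distributions with monotone hazard rate.
\emph{Annals of Mathematical Statistics}, 34, 375--389.

\bibitem{BGT} \textsc{Bingham, N.H., Goldie, C.M. and Teugels, J.L.} (1987).
\emph{Regular Variation}. Cambridge University Press, Cambridge.

\bibitem{BC} \textsc{Boxma, O.J. and Cohen, J.W.} (1999). Heavy-traffic
analysis for the $GI/G/1$ queue with heavy-tailed distributions.
\emph{Queueing Systems}, 33, 177--204.

\bibitem{Erickson} \textsc{Erickson, K.B.} (1973). The strong law of large
numbers when the mean is undefined. \emph{Transactions of the American
Mathematical Society}, 185, 371--381.

\bibitem{Feller} \textsc{Feller, W.} (1971). \emph{An Introduction to
Probability Theory and Its Applications}, Vol. II, 2nd edn. John Wiley,
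New York.

\bibitem{Furrer} \textsc{Furrer, H.} (1998). Risk processes perturbed by
$\alpha$-stable L\'evy motion. \emph{Scandinavian Actuarial Journal}, 1998,
59--74.

\bibitem{Harel} \textsc{Harel, A.} (1990). Convexity properties of the Erlang
loss formula. \emph{Operations Research}, 38, 499--505.

\bibitem{KMS} \textsc{Kumaran, K., Mandjes, M. and Stolyar, A.} (2002).
Convexity properties of loss and overflow functions. Report PNA-R0207, CWI,
Amsterdam.

\bibitem{Takacs} \textsc{Tak\'acs, L.} (1967). \emph{Combinatorial Methods in
the Theory of Stochastic Processes}. John Wiley, New York.

\bibitem{Whitt} \textsc{Whitt, W.} (2004). Heavy-traffic limits for loss
proportions in single-server queues. \emph{Queueing Systems}, 46, 507--536.

\end{thebibliography}

\end{document}
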